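\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}{\indent Lemma}
\newtheorem{definition}{\indent Definition}
\newtheorem{assumption}{\indent Assumption}
\newtheorem{myremark}{\indent Remark}
\newenvironment{remark}{\begin{myremark}\normalfont}{\end{myremark}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}[1]{\|#1\|_{L^2}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\tb}{\bar{\theta}}

\begin{document}
\title{A Short Proof of Accuracy and Local Differential Privacy for Online Gradient Tracking over Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learners that train a common model on streaming data must exchange messages, and these messages can expose the data. Chen and Wang proposed a gradient-tracking algorithm for this setting. Their main theorem states that, on a directed graph, the algorithm converges to the exact optimum while each learner spends a finite privacy budget over infinitely many iterations. We give a short proof of this theorem and of the accompanying convergence rates. A weighted average of the learners' parameters performs gradient descent on the population objective, up to centered noise and a summable error. One inequality for this average then yields boundedness and both convergence rates, and one scalar recursion yields the finite budget. The proof uses no transformed norms and does not track empirical minimizers. It also needs no bound on the gradients for convergence, and it gives the exact decay exponent in the strongly convex case.
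\end{abstract}

\section{Introduction}
In distributed online learning, several learners receive private streams of samples and cooperate to minimize their average expected loss. Gradient tracking in its Push-Pull form~\cite{pushpull} allows such cooperation over directed graphs. To protect its samples without trusting anyone, a learner can add noise to everything it sends. The usual tracking variable accumulates this noise, which led Pu~\cite{pu} and Wang and Ba\c{s}ar~\cite{basar} to track cumulative gradients and to descend along their increments.

Chen and Wang~\cite{CW} combined this design with gradients averaged over all past samples, a device from their work on undirected graphs~\cite{CW0}. Their main result~\cite[Theorem~4]{CW} is that exact convergence and local differential privacy (LDP) with a finite cumulative budget hold together.\footnote{All references to statements and proofs in~\cite{CW} are to the arXiv text of October 2023. We have not examined the journal version.} Its proof rests on three convergence theorems, eleven lemmas, and five appendices. It estimates two disagreement errors in norms adapted to the weight matrices, follows the moving minimizer of the empirical risk, and starts afresh for general convex objectives.

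Related later analyses use similar tools. Zhang \emph{et al.}~\cite{quant} replace the noise by quantization and prove almost sure convergence using transformed norms and a vector supermartingale lemma. Wang \emph{et al.}~\cite{row} study a row-stochastic method with exact gradients through three coupled inequalities. For aggregative problems with undirected graphs and compact constraints, Chen and Wang~\cite{agg} obtain a strongly convex rate that involves the exponent found below, and a convex rate for time averages.

In this paper we reprove the result of~\cite{CW} for the same algorithm and the full range of its parameters. Our contributions are the following.
\begin{itemize}
\item We reduce the accuracy analysis to the single inequality~\eqref{key}, which compares the iterates directly with the population optimum. The network enters only through two geometric sums in the Euclidean norm.

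\item Theorems~\ref{strong} and~\ref{convex} recover, and improve, the rates in~\cite[Theorems~1--3]{CW}. Theorem~\ref{main} contains~\cite[Theorem~4]{CW}, including its explicit privacy budget. We do not reproduce the explicit prefactors of the rates in~\cite{CW}, and ours may depend on the dimension.

\item Neither convergence nor the finiteness of the budget requires bounded gradients. This matters because a strongly convex function on $\mathbb{R}^n$ has an unbounded gradient, whereas~\cite{CW} assumes both properties in its strongly convex results.

\item We replace two steps that are not justified in~\cite{CW}. Its Appendices~C and~D apply the variance formula for a sample mean at an iterate that depends on the same samples. Its Appendix~D also takes the expected objective at the last iterate to be at most that at every earlier average. Lemma~\ref{uniform} and the proof of Theorem~\ref{convex}, respectively, deal with these points.
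\end{itemize}

The individual techniques are known. Unrolling a consensus recursion is standard~\cite{NO}, and Lemma~\ref{chung} is a version of Chung's lemma~\cite{chung}. Lemma~\ref{uniform} is an elementary mean-square relative of the uniform gradient bounds of Mei \emph{et al.}~\cite{MBM} and Xu and Zeevi~\cite{XZ}. The last iterate is handled by the suffix averages of Shamir and Zhang~\cite{SZ}, in the weighted form of~\cite{LRZ,orabona}. The privacy argument streamlines the one in~\cite{CW}. Beyond elementary facts, we use only three textbook results without proof: geometric convergence of finite Markov chains, Bennett's inequality, and the covering number of a ball.

Sec.~\ref{prelim} states the problem and Sec.~\ref{algo} recalls the algorithm. Sec.~\ref{accuracy} treats accuracy, Sec.~\ref{privacy} treats privacy, and Sec.~\ref{conclusion} concludes. Two lemmas are proved in the Appendix.

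\section{Preliminaries and Problem Statement}\label{prelim}
\subsection{Notations}
Let $[m]=\{1,\dots,m\}$, and let $\one$ be the all-ones vector. The symbol $\|\cdot\|$ stands for the Euclidean or Frobenius norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\nn{X}=(\E\|X\|^2)^{1/2}$. Local vectors are stacked as rows, so that $\bs\theta_t\in\mathbb{R}^{m\times n}$ has rows $\theta_{i,t}$. The letter $K$ denotes a deterministic constant that may change between occurrences and depends on no time or summation index. We write $A\lesssim B$ for $A\le KB$. A negative power of $t$ is read as $1$ at $t=0$. The law $\mathrm{Lap}(\nu)$ has density $e^{-|x|/\nu}/(2\nu)$.

\subsection{Network model}
The graph $\mathcal{G}_W$ of a matrix $W$ has an edge from $j$ to $i$ when $W_{ij}>0$. The $m$ learners use two weight matrices $R$ and $C$.

\begin{assumption}\label{a1}
The off-diagonal entries of $R$ and $C$ are nonnegative, their diagonal entries lie in $(-1,0)$, and $R\one=0$, $\one^TC=0$. The graph $\mathcal{G}_R$ is strongly connected, and $\mathcal{G}_{C^T}$ has a spanning tree.
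\end{assumption}

The lower bound $-1$ is tacit in~\cite{CW}, which imports lemmas from~\cite{pushpull} that assume it, and is explicit in~\cite{quant}. Without it, the algorithm can divide by zero. Put $\mathbf{R}=I+R$ and $\mathbf{C}=I+C$.

\begin{lemma}\label{mix}
Under Assumption~\ref{a1}, there are $\rho\in(0,1)$ and a positive probability vector $\pi$ with $\pi^T\mathbf{R}=\pi^T$ and
\[
\|\mathbf{R}^t-\one\pi^T\|+\|C\mathbf{C}^t\|\lesssim\rho^t.
\]
\end{lemma}
\begin{proof}
If a stochastic matrix has a positive diagonal and a state reachable from all states, the rows of its powers converge geometrically to its stationary distribution. This distribution is positive if the matrix is irreducible~\cite[Ch.~4]{seneta}. Apply this to $\mathbf{R}$ and $\mathbf{C}^T$, and note that $C\mathbf{C}^t=\mathbf{C}^{t+1}-\mathbf{C}^t$.
\end{proof}

\subsection{Local differential privacy}
Two datasets of learner $i$ are \emph{adjacent} if they differ in exactly one sample. Let $\mathcal{A}_i(\mathcal{D}_i,\theta_{-i})$ be the sequence of messages that learner $i$ sends when it holds the dataset $\mathcal{D}_i$ and receives the messages $\theta_{-i}$. We use the privacy notion of~\cite{CW}.

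\begin{definition}
Learner $i$ has $\epsilon_i$-LDP if
\[
\Prob[\mathcal{A}_i(\mathcal{D}_i,\theta_{-i})\in\mathcal{O}]
\le e^{\epsilon_i}\,\Prob[\mathcal{A}_i(\mathcal{D}_i',\theta_{-i})\in\mathcal{O}]
\]
for all adjacent $\mathcal{D}_i,\mathcal{D}'_i$, all $\theta_{-i}$, and all measurable sets $\mathcal{O}$.
\end{definition}

\subsection{Distributed online learning}
At each time $t\ge0$, learner $i$ receives a sample $\xi_{i,t}\sim\mathcal{P}_i$. For a differentiable loss $l$, its population and empirical objectives are
\[
f_i(\theta)=\E\, l(\theta,\xi_{i,0}),\qquad
f_{i,t}(\theta)=\frac1{t+1}\sum_{k=0}^t l(\theta,\xi_{i,k}).
\]
Let $F=\frac1m\sum_i f_i$ and $F_t=\frac1m\sum_i f_{i,t}$. The goal is to minimize $F$ over $\mathbb{R}^n$.

\begin{assumption}\label{a2}
The function $F$ has a minimizer $\theta^*$, and $F-\frac\mu2\|\cdot\|^2$ is convex for some $\mu\ge0$.
\end{assumption}

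\begin{assumption}\label{a3}
Samples drawn at different times are independent. There are $\kappa,L>0$ such that, for all $i$, $\theta$, and $\xi$,

(i) $\E\nabla l(\theta,\xi_{i,0})=\nabla f_i(\theta)$;

(ii) $\E\|\nabla l(\theta,\xi_{i,0})-\nabla f_i(\theta)\|^2\le\kappa^2$;

(iii) $\nabla l(\cdot,\xi)$ is $L$-Lipschitz.
\end{assumption}

Neither the losses nor the $f_i$ need be convex. In~\cite{CW}, conditions (i) and (ii), and the bound on $\nabla l$ used for privacy, are written at the iterates and applied at general points. Under Laplace noise the iterates have everywhere positive densities for $t\ge1$, so the two formulations agree by continuity. We omit the further assumption in~\cite{CW} that each $\nabla f_i$ is bounded.

\section{Online Gradient Tracking with LDP}\label{algo}
Fix $\lambda_0>0$ and $v\in(\frac12,1)$, and let $\lambda_t=\lambda_0(t+1)^{-v}$. The initial vectors $s_{i,0},\theta_{i,0}\in\mathbb{R}^n$ are square integrable and independent of the data, and $z_{i,0}$ is the $i$th unit vector of $\mathbb{R}^m$. In~\cite[Algorithm~1]{CW}, learner $i$ sends $s_{i,t}+\zeta_{i,t}$, $\theta_{i,t}+\vartheta_{i,t}$, and $z_{i,t}$, and then computes
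\begin{align}
s_{i,t+1}&=(1+C_{ii})s_{i,t}+\sum_{j\ne i}C_{ij}(s_{j,t}+\zeta_{j,t})\nonumber\\
&\quad+\lambda_t\nabla f_{i,t}(\theta_{i,t}),\label{ups}\\
\theta_{i,t+1}&=(1+R_{ii})\theta_{i,t}+\sum_{j\ne i}R_{ij}(\theta_{j,t}+\vartheta_{j,t})\nonumber\\
&\quad-\frac{s_{i,t+1}-s_{i,t}}{m[z_{i,t}]_i},\label{upt}\\
z_{i,t+1}&=z_{i,t}+\sum_{j\ne i}R_{ij}(z_{j,t}-z_{i,t}).\nonumber
\end{align}

\begin{assumption}\label{a4}
The noises of time $t$ are centered and independent of the data, the initial vectors, and the earlier noises. They satisfy $\nn{\zeta_{i,t}}\lesssim t^{-\varsigma_{i,\zeta}}$ and $\nn{\vartheta_{i,t}}\lesssim t^{-\varsigma_{i,\vartheta}}$, where $\varsigma_{i,\zeta},\varsigma_{i,\vartheta}\in(\frac12,v)$.
\end{assumption}

Let $\varsigma$ be the smallest of these $2m$ exponents. Let $\bs g_t$, $\bs\zeta_{C,t}$, and $\bs\vartheta_{R,t}$ have rows $\nabla f_{i,t}(\theta_{i,t})$, $\sum_{j\ne i}C_{ij}\zeta_{j,t}$, and $\sum_{j\ne i}R_{ij}\vartheta_{j,t}$, and put $Z_t=\mathrm{diag}(m[z_{i,t}]_i)$. Then
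\begin{equation}\label{matrix}
\begin{aligned}
\bs s_{t+1}&=\mathbf{C}\bs s_t+\bs d_t,&\quad \bs d_t&=\bs\zeta_{C,t}+\lambda_t\bs g_t,\\
\bs\theta_{t+1}&=\mathbf{R}\bs\theta_t+\bs b_t,& \bs b_t&=\bs\vartheta_{R,t}-Z_t^{-1}\bs y_t,
\end{aligned}
\end{equation}
where $\bs y_t=\bs s_{t+1}-\bs s_t$.

The vector $z_{i,t}$ is the $i$th row of $\mathbf{R}^t$. Its $i$th entry is positive and tends geometrically to $\pi_i>0$. With $u_i=m\pi_i$, there are therefore $c_z>0$ and $\gamma_z\in(0,1)$ such that
\begin{equation}\label{z}
\left|\frac1{m[z_{i,t}]_i}-\frac1{u_i}\right|\le c_z\gamma_z^t.
\end{equation}

\section{Online Learning Accuracy Analysis}\label{accuracy}
Since $\mathbf{R}\one=\one$, the algorithm commutes with translations of $\theta$. We thus take $\theta^*=0$ in all lemmas and proofs. Fix exponents $a$ and $p$ with
\[
\max\{\tfrac v2,1-v\}<a<\tfrac12,\qquad p=\min\{v+a,2\varsigma\}>1.
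\]

\subsection{Supporting lemmas}
\begin{lemma}\label{chung}
Let $0\le\tau<1$ and $c,\eta>0$. If nonnegative numbers $A_t$ satisfy $A_{t+1}\le(1-ct^{-\tau})A_t+Kt^{-\tau-\eta}$ for all large $t$, then $A_t\lesssim t^{-\eta}$.
\end{lemma}
\begin{proof}
We may assume $c\le1$. Choose $t_0\ge1$ from which on the recursion holds and $\eta/t\le\frac c2t^{-\tau}$. Choose $B\ge2K/c$ with $A_{t_0}\le Bt_0^{-\eta}$. If $t\ge t_0$ and $A_t\le Bt^{-\eta}$, then
\[
A_{t+1}\le Bt^{-\eta}(1-\tfrac c2t^{-\tau})\le Bt^{-\eta}(1-\tfrac\eta t)\le B(t+1)^{-\eta}.
\]
The claim follows by induction.
\end{proof}

The next bound holds at all points at once. It can therefore be used at a point that depends on the samples.

\begin{lemma}\label{uniform}
Under Assumption~\ref{a3}, there are random variables $W_t\ge0$ with $\nn{W_t}\lesssim t^{-a}$ such that
\[
\|\nabla F_t(\theta)-\nabla F(\theta)\|\le W_t+Kt^{-a}\|\theta\|\quad\text{for all }\theta\in\mathbb{R}^n.
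\]
\end{lemma}
\begin{proof}
The proof is given in Appendix~A.
\end{proof}

\subsection{Convergence rates}
Define the weighted average, its error, and the noise it receives by
\[
\tb_t=\pi^T\bs\theta_t,\quad r_t=\nn{\tb_t},\quad
w_t=\pi^T\bs\vartheta_{R,t}-\tfrac1m\one^T\bs\zeta_{C,t}.
\]

\begin{lemma}\label{reduce}
Under Assumptions~\ref{a1}--\ref{a4},
\begin{gather}
\nn{\bs\theta_t}\lesssim1,\qquad \nn{\bs\theta_t-\one\tb_t}\lesssim t^{-\varsigma},\label{cons}\\
\tb_{t+1}=\tb_t-\lambda_t\nabla F(\tb_t)+w_t+e_t,\label{gd}
\end{gather}
where $\nn{e_t}\lesssim t^{-v-a}$. For each $x\in\{0,\tb_0,\dots,\tb_t\}$,
\begin{align}
\E\|\tb_{t+1}-x\|^2&\le\E\|\tb_t-x\|^2-2\lambda_t\E\langle\nabla F(\tb_t),\tb_t-x\rangle\nonumber\\
&\quad+Kt^{-v-a}\nn{\tb_t-x}+Kt^{-2\varsigma}.\label{key}
\end{align}
\end{lemma}
\begin{proof}
The proof is given in Appendix~B.
\end{proof}

We first apply~\eqref{key} to strongly convex objectives.

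\begin{theorem}\label{strong}
Under Assumptions~\ref{a1}--\ref{a4} with $\mu>0$, each of
\[
\E\|\theta_{i,t}-\theta^*\|^2,\quad \E[F(\theta_{i,t})-F(\theta^*)],\quad \E\|\theta_{i,t}-\theta_t^*\|^2
\]
is $O(t^{-(2\varsigma-v)})$. Here $\theta_t^*$ is any measurable choice of a minimizer of $F_t$. Minimizers exist for all $t$ beyond a deterministic time.
\end{theorem}
\begin{proof}
Take $x=0$ in~\eqref{key} and use $\langle\nabla F(\theta),\theta\rangle\ge\mu\|\theta\|^2$. By Young's inequality, the term $Kt^{-v-a}r_t$ is at most $\mu\lambda_tr_t^2+O(t^{-v-2a})$. Since $v+2a>2v>2\varsigma$, we get
\[
r_{t+1}^2\le(1-\mu\lambda_t)r_t^2+Kt^{-2\varsigma}.
\]
Lemma~\ref{chung} with $\tau=v$ gives $r_t^2\lesssim t^{-(2\varsigma-v)}$. The first bound now follows from~\eqref{cons}, and the second from $F(\theta)-F(0)\le\frac L2\|\theta\|^2$.

For large $t$, Lemma~\ref{uniform} gives $\langle\nabla F_t(\theta),\theta\rangle\ge\frac\mu2\|\theta\|^2-W_t\|\theta\|$. Thus $F_t$ strictly increases along rays outside the ball $\|\theta\|\le2W_t/\mu$. It attains its minimum, and all minimizers lie in this ball. Hence $\E\|\theta_t^*\|^2\lesssim t^{-2a}$, and the third bound follows because $2a>v>2\varsigma-v$.
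\end{proof}

The exponent in~\cite[Theorems~1 and~2]{CW} is $\beta=\min\{v+\frac12,2-v,2\varsigma\}-\alpha$ with $\alpha>v$, and it is $\beta/2$ for objective values. Since $\beta<2\varsigma-v$, Theorem~\ref{strong} implies those rates.

\begin{remark}
For the Laplace noise of Theorem~\ref{main} below, the exponent of $\E\|\theta_{i,t}-\theta^*\|^2$ is exact. Indeed, $w_t=\sum_j(\pi_j|R_{jj}|\vartheta_{j,t}-|C_{jj}|\zeta_{j,t}/m)$ has $L^2$ norm of exact order $t^{-\varsigma}$, and by~\eqref{gd} so does $\tb_{t+1}-\tb_t$ for large $t$. Expanding $r_{t+1}^2$ and using $\|\nabla F(\theta)\|\le L\|\theta\|$ and Young's inequality gives $r_{t+1}^2\ge(1-Kt^{-v})r_t^2+ct^{-2\varsigma}$ for some $c>0$ and all large $t$. By induction, eventually $r_t^2\ge c't^{v-2\varsigma}$ for some $c'\in(0,c/K]$. By~\eqref{cons}, the same order holds for every learner.
\end{remark}

The same inequality also covers general convex objectives.

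\begin{theorem}\label{convex}
Under Assumptions~\ref{a1}--\ref{a4} with $\mu\ge0$,
\[
\E[F(\theta_{i,t})-F(\theta^*)]=o(t^{-(1-v)}).
\]
\end{theorem}
\begin{proof}
Put $\Delta_t=\E[F(\tb_t)-F(0)]\ge0$. By convexity and~\eqref{cons}, inequality~\eqref{key} gives
\begin{multline*}
2\lambda_t\E[F(\tb_t)-F(x)]\\
\le\E\|\tb_t-x\|^2-\E\|\tb_{t+1}-x\|^2+Kt^{-p}.
\end{multline*}
Summing with $x=0$ shows that $\sum_t\lambda_t\Delta_t<\infty$.

Fix $T\ge2$, and let $A_k$ be the mean of $\lambda_t\Delta_t$ over $k\le t\le T$. Sum over this range with $x=\tb_k$. Since $\lambda_t\le\lambda_k$, the result is $A_k\le\lambda_k\Delta_k+Kk^{-p}$. For $1\le k<T$, this means that
\[
(T-k)(A_{k+1}-A_k)=A_k-\lambda_k\Delta_k\le Kk^{-p}.
\]
Divide by $T-k$ and sum over $\lceil T/2\rceil\le k<T$ to obtain
\[
\lambda_T\Delta_T=A_T\le\frac2T\sum_{t\ge T/2}\lambda_t\Delta_t+\frac{K\ln T}{T^{p}}=o(1/T).
\]
Thus $\Delta_T=o(T^{v-1})$. Finally, convexity and~\eqref{cons} give
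\[
\E[F(\theta_{i,t})-F(\tb_t)]\le L\nn{\theta_{i,t}}\nn{\theta_{i,t}-\tb_t}\lesssim t^{-\varsigma},
\]
and $\varsigma>\frac12>1-v$.
\end{proof}

In particular, the rate $O(t^{-(1-v)})$ of~\cite[Theorem~3]{CW} holds.

\section{Local Differential-Privacy Analysis}\label{privacy}
For privacy, the influence of one sample on the gradient must be limited.

\begin{assumption}\label{a5}
There is $c_l>0$ such that $\|\nabla l(\theta,\xi)-\nabla l(\theta,\xi')\|_1\le2c_l$ for all $\theta$, $\xi$, and $\xi'$.
\end{assumption}

This follows from the bound $\|\nabla l\|_1\le c_l$ assumed in~\cite{CW}. Unlike that bound, it is compatible with $\mu>0$. For example, the $\ell_2$-regularized logistic loss with bounded features satisfies Assumptions~\ref{a2}, \ref{a3}, and~\ref{a5} with $\mu>0$.

Let $c_C=\min_i|C_{ii}|$ and $c_R=\min_i|R_{ii}|$. We can now prove the main theorem.

\begin{theorem}\label{main}
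Let Assumptions~\ref{a1}--\ref{a5} hold. Let all noise coordinates be independent, with those of $\zeta_{i,t}$ and $\vartheta_{i,t}$ distributed as $\mathrm{Lap}(\nu_{i,t,\zeta})$ and $\mathrm{Lap}(\nu_{i,t,\vartheta})$, where
\[
\nu_{i,t,\zeta}=\frac{\sigma_{i,0,\zeta}}{\sqrt2\,(t+1)^{\varsigma_{i,\zeta}}},\qquad
\nu_{i,t,\vartheta}=\frac{\sigma_{i,0,\vartheta}}{\sqrt2\,(t+1)^{\varsigma_{i,\vartheta}}}
\]
and $\sigma_{i,0,\zeta},\sigma_{i,0,\vartheta}>0$. Then $F(\theta_{i,t})\to F(\theta^*)$ in mean, and $\theta_{i,t}\to\theta^*$ in mean square if $\mu>0$. In addition:

1) If $\|\nabla l\|_1\le c_l$, then up to any time $T$ learner $i$ has $\epsilon_i$-LDP with
\[
\epsilon_i\le\sum_{t=1}^T\Big(\frac{\varrho_{t,s}}{\nu_{i,t,\zeta}}+\frac{\varrho_{t,\theta}}{\nu_{i,t,\vartheta}}\Big),
\]
where $\varrho_{t,s}=2c_l\sum_{k=1}^t(1-c_C)^{t-k}\lambda_{k-1}$ and
\[
\varrho_{t,\theta}=\sum_{k=1}^t(1-c_R)^{t-k}\Big(c_z\gamma_z^{k-1}+\frac1{u_i}\Big)(\varrho_{k,s}+\varrho_{k-1,s}).
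\]

2) With or without that gradient bound, learner $i$ has $\epsilon_i$-LDP over the infinite time horizon for some $\epsilon_i<\infty$.
\end{theorem}
\begin{proof}
Convergence was proved in Theorems~\ref{strong} and~\ref{convex}.

Fix the initial vectors and the messages received by learner $i$. Its own noise does not occur in~\eqref{ups} and~\eqref{upt}, so its states are deterministic functions of its dataset. Consider two adjacent datasets. Let $S_t$, $\Theta_t$, and $G_t$ be the suprema of the $\ell_1$ distances between the two resulting values of $s_{i,t}$, $\theta_{i,t}$, and $\nabla f_{i,t}(\theta_{i,t})$, respectively. The suprema are over all adjacent pairs, received messages, and initial vectors. Then $S_0=\Theta_0=0$.

The vector $z_{i,t}$ does not depend on the data. Shifting a $\mathrm{Lap}(\nu)$ variable by $\delta$ changes its density by a factor of at most $e^{|\delta|/\nu}$, as in the Laplace mechanism~\cite{DMNS}. Multiplying over all coordinates sent up to time $T$ gives LDP with budget
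\begin{equation}\label{budget}
\sum_{t=1}^T\Big(\frac{S_t}{\nu_{i,t,\zeta}}+\frac{\Theta_t}{\nu_{i,t,\vartheta}}\Big).
\end{equation}
When we subtract the two runs, the received messages cancel. Using~\eqref{z}, we obtain
\begin{align}
S_{t+1}&\le(1-c_C)S_t+\lambda_tG_t,\label{S}\\
\Theta_{t+1}&\le(1-c_R)\Theta_t+(c_z\gamma_z^t+u_i^{-1})(S_{t+1}+S_t),\label{Th}\\
G_t&\le\sqrt n\,L\,\Theta_t+2c_l/(t+1).\label{G}
\end{align}
For~\eqref{G}, change first the parameter and then the one differing sample. By induction, all three suprema are finite.

1) In this case $G_t\le2c_l$. Iterating~\eqref{S} and~\eqref{Th} gives $S_t\le\varrho_{t,s}$ and $\Theta_t\le\varrho_{t,\theta}$, which we insert in~\eqref{budget}.

2) Put $c=\min\{c_C,c_R\}$, $B=c_z+u_i^{-1}$, and $V_t=\Theta_t+\frac{4B}cS_t$. By~\eqref{S}, the last term of~\eqref{Th} is at most $2BS_t+B\lambda_tG_t$. Hence
\begin{align*}
V_{t+1}&\le(1-\tfrac c2)V_t+K\lambda_tG_t\\
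&\le(1-\tfrac c2+K\lambda_t)V_t+Kt^{-1-v}.
\end{align*}
Since $\lambda_t\to0$, Lemma~\ref{chung} with $\tau=0$ gives $V_t\lesssim t^{-1-v}$. Every noise exponent is less than $v$, so~\eqref{budget} has a finite limit $\epsilon_i$ as $T\to\infty$. The LDP inequality holds with this $\epsilon_i$ for events determined by finitely many messages, and hence for all events by the monotone class theorem.
\end{proof}

\section{Conclusions}\label{conclusion}
We have given a short proof that the algorithm of Chen and Wang is accurate and locally differentially private over an infinite horizon. Each restriction on the noise exponents has a clear role. The lower bound $\frac12$ makes the noise square summable, so that the network average behaves like gradient descent on $F$. The upper bound $v$ makes the ratio of sensitivity to noise summable, so that the privacy budget is finite.

\section*{Appendix}
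\subsection{Proof of Lemma~\ref{uniform}}
Let $\bar X$ be the mean of $N$ independent centered real variables, each bounded in absolute value by $b$ and of variance at most $\sigma^2$. Bennett's inequality~\cite[Theorem~2.9]{BLM} states that, for $\delta>0$ and $y=b\delta/\sigma^2$,
\[
\Prob[|\bar X|\ge\delta]\le2\exp\Big(-\frac{N\sigma^2}{b^2}\big((1+y)\ln(1+y)-y\big)\Big).
\]
Since $\ln(1+y)\ge2y/(2+y)$, the right side is at most $2(1+y)^{-N\delta/(2b)}$. If $q>0$ and $N\delta\ge2qb$, then Bernoulli's inequality gives $(1+y)^{N\delta/(2qb)}\ge yN\delta/(2qb)$, and so
\begin{equation}\label{bennett}
\Prob[|\bar X|\ge\delta]\le2\Big(\frac{2q\sigma^2}{N\delta^2}\Big)^q.
\end{equation}

It suffices to prove the lemma for $h=\nabla f_{i,t}-\nabla f_i$ and then average over $i$. Put $N=t+1$, $\varepsilon=t^{-a}$, and $H=h-h(0)$. We have $\nn{h(0)}\le\kappa/\sqrt N$, and $H$ is $2L$-Lipschitz with $H(0)=0$. These facts already settle any finite set of times. Fix $q\ge2$ with $q(1-2a)\ge a(n+2)$, and let $t$ be so large that $N\varepsilon\ge4qL\sqrt n$.

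Let $j\ge1$, and fix $\theta$ with $\|\theta\|\le j$. Each coordinate of $H(\theta)$ is a mean as above with $b=2Lj$ and $\sigma=2\kappa$. Taking $\delta=\varepsilon j/\sqrt n$ in~\eqref{bennett} gives
\[
\Prob[\|H(\theta)\|>\varepsilon j]\lesssim(N\varepsilon^2j^2)^{-q}\le\varepsilon^{n+2}j^{-4}.
\]
The unit ball contains an $\varepsilon$-net $\mathcal{N}$ of at most $(3/\varepsilon)^n$ points~\cite[Corollary~4.2.13]{V}. Call a pair $(j,x)$, with $j$ a positive integer and $x\in\mathcal{N}$, \emph{bad} if $\|H(jx)\|>\varepsilon j$. Let $J$ be the supremum of $j$ over bad pairs, with $J=0$ if there are none. Then
\[
\E J^2\lesssim\sum_{j\ge1}j^2\,\varepsilon^{-n}\,\varepsilon^{n+2}j^{-4}\lesssim\varepsilon^2.
\]
A bad pair satisfies $\|H(jx)\|\le2Lj\le2LJ$, so every pair satisfies $\|H(jx)\|\le\varepsilon j+2LJ$.

Given any $\theta$, take $j=\lfloor\|\theta\|\rfloor+1$ and $x\in\mathcal{N}$ with $\|\theta-jx\|\le\varepsilon j$. Then
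\[
\|h(\theta)\|\le\|h(0)\|+2LJ+(2L+1)\varepsilon(1+\|\theta\|),
\]
which is the required bound.\qed

\subsection{Proof of Lemma~\ref{reduce}}
Put $M_t=1+\max_{k\le t}\nn{\bs\theta_k}$. Each $\nabla f_{i,t}$ is $L$-Lipschitz, and $\nn{\nabla f_{i,t}(0)}\le\|\nabla f_i(0)\|+\kappa$. Hence $\nn{\bs g_t}\lesssim M_t$, and every $M_t$ is finite by induction. We first prove the estimates with factors $M_t$, and then show that $M_t$ is bounded.

1) \emph{Disagreement.} Write $Q_k=\mathbf{R}^k-\one\pi^T$. Unrolling~\eqref{matrix} gives
\begin{align*}
\bs y_t&=\bs d_t+C\mathbf{C}^t\bs s_0+\sum_{k<t}C\mathbf{C}^{t-1-k}\bs d_k,\\
\bs\theta_t-\one\tb_t&=Q_t\bs\theta_0+\sum_{k<t}Q_{t-1-k}\bs b_k.
\end{align*}
The matrices in both sums decay geometrically by Lemma~\ref{mix}, and $\sum_{k\le t}\rho^{t-k}k^{-\varsigma}\lesssim t^{-\varsigma}$ by Lemma~\ref{chung} with $\tau=0$. Since $\varsigma<v$, we have $\nn{\bs d_t}\lesssim t^{-\varsigma}M_t$. As $M_t$ is nondecreasing and $Z_t^{-1}$ is bounded, this estimate passes in turn to $\bs y_t$, to $\bs b_t$, and to $\bs\theta_t-\one\tb_t$. Also $\tb_{t+1}-\tb_t=\pi^T\bs b_t$. Thus
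\begin{equation}\label{three}
\nn{\bs y_t}+\nn{\bs\theta_t-\one\tb_t}+\nn{\tb_{t+1}-\tb_t}\lesssim t^{-\varsigma}M_t.
\end{equation}

2) \emph{The average.} Since $\one^TC=0$, we have $\one^T\bs y_t=\one^T\bs d_t$. The identity $\tb_{t+1}-\tb_t=\pi^T\bs b_t$ therefore takes the form~\eqref{gd} with
\begin{align*}
e_t&=\big(\tfrac1m\one^T-\pi^TZ_t^{-1}\big)\bs y_t\\
&\quad+\frac{\lambda_t}m\sum_i\big(\nabla f_{i,t}(\tb_t)-\nabla f_{i,t}(\theta_{i,t})\big)\\
&\quad+\lambda_t\big(\nabla F(\tb_t)-\nabla F_t(\tb_t)\big).
\end{align*}
Note that $r_t\le M_t$. By~\eqref{z}, \eqref{three}, and Lemma~\ref{uniform}, the three terms give
\[
\nn{e_t}\lesssim(\gamma_z^t+t^{-v-\varsigma}+t^{-v-a})M_t\lesssim t^{-v-a}M_t.
\]
Now expand
\begin{align*}
\|\tb_{t+1}-x\|^2&=\|\tb_t-x\|^2+\|\tb_{t+1}-\tb_t\|^2\\
&\quad+2\langle\tb_t-x,-\lambda_t\nabla F(\tb_t)+w_t+e_t\rangle
\end{align*}
and take expectations. The noise $w_t$ is centered and independent of $\tb_t-x$, so it drops out. The Cauchy--Schwarz inequality and~\eqref{three} yield~\eqref{key}, with its last two terms multiplied by $M_t$ and $M_t^2$, respectively.

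3) \emph{Boundedness.} Take $x=0$ in this inequality. Since $\langle\nabla F(\theta),\theta\rangle\ge0$, we get $r_{t+1}^2\le r_t^2+Kt^{-p}M_t^2$. Summing and using~\eqref{three}, we find that, for $1\le t_0\le t\le T$,
\[
\nn{\bs\theta_t}\le\sqrt m\,r_{t_0}+K\big(t_0^{(1-p)/2}+t_0^{-\varsigma}\big)M_T,
\]
with $K$ independent of $t_0$ and $T$. Because $p>1$, we can fix $t_0$ so that the coefficient of $M_T$ is at most $\frac12$. Then $M_T\le M_{t_0}+\sqrt m\,r_{t_0}+\frac12M_T$ for all $T\ge t_0$. Hence $M_T$ is bounded, and the factors $M_t$ above can be absorbed into the constants.\qed

\end{document}
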